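# Robust Inference after Random Projections with Outliers in the Original Data: Minimax Rates for Location-Scale Families

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$, of which a fraction $\varepsilon$ are outliers, is compressed to $m$ linear measurements. We determine, up to constants and at a fixed confidence level, the smallest error attainable by any estimator and any random sensing matrix independent of the data. The family is symmetric, has finite Fisher information, and has tails of type $\exp(-|x|^\beta)$ with $1\le\beta\le2$. The level $\varepsilon\ge1/n$ is known and below a constant, and $m\le n$ is above a constant. The minimax rate is $m^{-1/2}+\varepsilon$ for scale, and for location it is
$$n^{-1/2}+\sqrt{\varepsilon/m}\,\log m+\varepsilon\log^{1/\beta}\!\big(e+1/(m\varepsilon^2)\big).$$
Thus, with $k\le\sqrt n/\log^{1/\beta}n$ outliers, order $k\log^2(2k)$ measurements are necessary and sufficient for root-$n$ accuracy. Block projections with normal weights need order $k^2$ measurements at the normal model, whatever estimator is used. So does every sensing matrix if the outliers may depend on it.

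**Keywords:** compressed data; gross-error model; Hellinger distance; leverage scores; minimax rate; multilevel estimator; location-scale family

## 1. Introduction

A random projection replaces a large sample $X=(X_1,\dots,X_n)'$ by a short vector $AX$. Such summaries can be updated when an observation is incremented, added across sources, and computed from pooled values. However, the individual observations are lost and can no longer be screened for outliers.

Li, Vidyashankar, Diao and Ahmed [1] sought compression, efficiency and robustness together for location-scale families. They projected blocks of observations and applied the minimum Hellinger distance estimator of Beran [2]. Their robustness results concern contamination of the *compressed* values. They pointed out that outliers in the *original* data are a different matter, and asked how the variability of the sensing matrix affects outliers and breakdown.

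This paper answers the question behind that program: how many linear measurements does accurate estimation require when the original data are contaminated? We treat symmetric families with finite Fisher information and tails of type $\exp(-|x|^\beta)$, $1\le\beta\le2$. These include the normal, logistic and Laplace families. Suppose that $A$ has $m$ rows and is independent of the data, that $m_0\le m\le n$, and that the contamination level $\varepsilon\in[1/n,\varepsilon_0]$ is known. We show that the minimax error for location, in units of the scale, has order $n^{-1/2}+r(m,\varepsilon)$, where
$$r(m,\varepsilon)=\sqrt{\frac{\varepsilon}{m}}\,\log m+\varepsilon\log^{1/\beta}\Big(e+\frac1{m\varepsilon^2}\Big).\tag{1}$$
Both logarithmic factors are sharp. Table 1 shows the consequence for root-$n$ accuracy, together with two companion results.

**Table 1.** Order of the number of measurements necessary and sufficient for root-$n$ accuracy, for $k=\varepsilon n$ between $1$ and $\sqrt n/\log^{1/\beta}n$.

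| Sensing matrix | Contamination | Measurements |
|---|---|---|
| Best possible | Independent of the matrix | $k\log^2(2k)$ |
| Blocks with normal weights as in [1], normal data | Gross-error model | $k^2$ |
| Best possible | May depend on the matrix | $k^2$ |

Tuning the variance of normal weights therefore cannot remove the quadratic cost. Our matrix removes it by pooling the data at many different block sizes.

Section 2 reviews earlier work and standard tools. Section 3 contains the method, the main results and their proofs. Section 4 gives examples, Section 5 discusses extensions, and Section 6 concludes.

## 2. Background on Robust Estimation and Linear Compression

Without compression, the minimax rate for location in the gross-error model of [3] is $n^{-1/2}+\varepsilon$; see [4]. The standard robust estimator computable from linear measurements is the median of block means, analyzed for instance in [5,6]. With $m$ blocks and $k$ outliers, its error has order $n^{-1/2}+k/\sqrt{nm}$ when $k/m$ is small. Estimating the outliers one by one with a Count-Sketch [7] and adding up the error bounds gives the same order, up to logarithms. Both routes ask for about $k^2$ measurements. We know of no earlier minimax theory for this problem over all sensing matrices.

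Ref. [8] gives linear sketches that approximate trimmed moments of a fixed vector within a relative error, and [9] studies robust principal components after compression. Refs. [10,11] treat robust mean estimation with limited memory or quantization, where observations may be processed nonlinearly.

Our proofs use several known ideas. Handling each range of magnitudes at its own sampling rate is due to Indyk and Woodruff [12]. The telescoping estimator, which compares a sum with its two halves, is the antithetic multilevel Monte Carlo construction [13]. Splitting the columns of a matrix by leverage and expanding a Gaussian second moment follows Andoni, Nguyen, Polyanskiy and Wu [14], who hid a single spike. Here we must hide many outliers, at a magnitude chosen against the design, in noise that need not be Gaussian. For $\beta=2$, the last term of (1) resembles the rate in [15] for the sum of a sparse vector. The vulnerability of sketches to inputs that depend on them was studied for norm estimation in [16].

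We write $\mathrm{TV}$ for total variation distance, $H(g,h)=\|g^{1/2}-h^{1/2}\|_2$ for Hellinger distance, and $I(g)=\int g'^2/g$. Recall that $\mathrm{TV}\le H$, that $H^2$ is subadditive over products, and that neither distance increases under a randomized map. Also,
$$H\big(g,g(\cdot-t)\big)\le\tfrac12|t|\,I(g)^{1/2},\qquad H^2\big(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda+\eta)\big)\le\frac{\eta^2}{4\lambda}.\tag{2}$$

We use two concentration inequalities. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the empirical distribution function of $q$ i.i.d. variables has uniform error above $x/\sqrt q$ with probability at most $2e^{-2x^2}$. By Bernstein's inequality, a sum of $J$ i.i.d. centered variables with a bounded exponential moment exceeds $x$ in absolute value with probability at most $2\exp\{-c\min(x^2/J,x)\}$.

## 3. Minimax Theory for Compressed Data

### 3.1. Random Projections and Contamination

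The clean observations are $X_j^*=\mu+\sigma\xi_j$, where the $\xi_j$ are i.i.d. with known density $f$. Both $\mu\in\mathbb R$ and $\sigma>0$ are unknown.

**Model assumptions on $f$**

**(D1)** $f$ is symmetric about zero, has variance one, is locally absolutely continuous, and $\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$.

**(D2)** For some $\beta\in[1,2]$ and $c_1,C_1>0$, we have $c_1e^{-C_1|x|^\beta}\le f(x)\le C_1e^{-c_1|x|^\beta}$ for all $x$.

A *design* is a random $m\times n$ real matrix $A$ independent of $X^*$. The statistician observes $(A,AX)$, where $X$ arises in one of three ways.

**Contamination models**

**(C1)** Independently of $A$ and of one another, the $X_j^*$ are replaced with probability $\varepsilon$ by draws from an arbitrary law $Q$.

**(C2)** An adversary who sees $\mu,\sigma$ and $X^*$, but not $A$, replaces at most $\varepsilon n$ observations.

**(C3)** As in (C2), but the adversary also sees $A$.

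Adversaries may randomize, and they know the law of $A$. Fix $\alpha\in(0,1/4]$. Let $R_i$ be the infimum of those $x$ for which some design and estimator satisfy
$$\mathbf P\big(|\hat\mu-\mu|>\sigma x\big)\le\alpha$$
for all $\mu,\sigma$ and all contaminations of type (C$i$). Define $R_i^{\rm scale}$ in the same way, using the event $|\log(\hat\sigma/\sigma)|>x$.

Throughout, $c,C,m_0,\varepsilon_0$ and the constants in $\asymp$ are positive and depend only on $f$ and $\alpha$. The values of $c$ and $C$ may change between occurrences. We take $m_0$ large and $\varepsilon_0$ small.

**Range of parameters**

**(P)** $m_0\le m\le n$ and $1/n\le\varepsilon\le\varepsilon_0$.

### 3.2. A Multilevel Method for Compressed Data

A *draw* is a uniformly random index in $\{1,\dots,n\}$, and all draws are independent. A *$J$-sum* is the sum of the observations at $J$ draws. It is one linear measurement, whose coefficients count the draws. The method has three constants $\kappa_0,K_1,K_2$, which depend only on $f$ and $\alpha$ and are fixed in Section 3.4.

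**Step 1: pilot estimates.** Store $\lfloor m/8\rfloor$ single draws and one $\lfloor\kappa_0/\varepsilon\rfloor$-sum. Let $\tilde\sigma$ be the interquartile range of the single draws divided by that of $f$. If $m>1/\varepsilon$, let $\tilde\mu$ be their median. Otherwise, let $\tilde\mu$ be the stored sum divided by its length.

A *centered $J$-sum* is a $J$-sum minus $J\tilde\mu$.

**Step 2: levels.** Put
$$L=\lceil\log_2\min(m,1/\varepsilon)\rceil,\qquad J_0=2^{\lceil\log_2(1/\varepsilon)\rceil},\qquad J_\ell=2^{-\ell}J_0,\qquad M=\lfloor m/(6L)\rfloor.$$
Let $d$ be the largest $\ell\le L$ with $J_\ell\ge L$. For $0\le\ell\le d$, set
$$T_\ell=K_1\tilde\sigma\sqrt{J_\ell L},\qquad\psi_\ell(x)=x\,1\{|x|\le T_\ell\}.$$
Store $M$ sums of length $J_0$. Let $V_0$ be the average of $\psi_0(W)/J_0$ over their centered values $W$. For each $1\le\ell\le d$, store $M$ pairs of $J_\ell$-sums. For a centered pair $(W_1,W_2)$, put
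$$D_\ell=\psi_\ell(W_1)+\psi_\ell(W_2)-\psi_{\ell-1}(W_1+W_2),$$
and let $V_\ell$ be the average of $D_\ell/(2J_\ell)$ over the pairs.

**Step 3: last correction.** If $m\le1/\varepsilon$, put $V_{d+1}=0$. Otherwise, store $M'=\lfloor m/(4J_d)\rfloor$ groups, each consisting of $J_d$ single draws. Set
$$t_0=K_2\log^{1/\beta}\big(e+1/(m\varepsilon^2)\big),\qquad t=4\tilde\sigma t_0,\qquad h_t(x)=\max\{-t,\min(x,t)\}.$$
For a group with centered values $U_1,\dots,U_{J_d}$, put
$$D_{d+1}=\sum_ih_t(U_i)-\psi_d\Big(\sum_iU_i\Big),$$
and let $V_{d+1}$ be the average of $D_{d+1}/J_d$ over the groups.

The estimator is
$$\hat\mu=\tilde\mu+V_0+V_1+\dots+V_{d+1}.\tag{3}$$

The three steps use at most $m/4$, $m/2$ and $m/4$ rows. All rows are chosen before the data are seen, since the pilot estimates enter only in decoding. Under (P), the definitions give
$$2^{-L}\le\varepsilon J_\ell\le2^{1-\ell}\quad(0\le\ell\le d),\qquad J_d\le\max\{2/(\varepsilon m),\,2L\},\qquad M\ge m/(12L).\tag{4}$$
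If $m>1/\varepsilon$, then $J_d\le2L$ and $M'J_d\ge m/8$.

### 3.3. Main Results

The first result is a representation formula. It compares $\hat\mu$ with the mean $\bar X^*$ of the clean, uncompressed sample.

**Theorem 1.** *Assume (D1), (D2) and (P). Under (C1) or (C2), with probability at least $1-\alpha$, the estimator (3) satisfies*
$$|\hat\mu-\bar X^*|\le C\sigma\,r(m,\varepsilon),\qquad\text{and}\qquad|\log(\tilde\sigma/\sigma)|\le C(m^{-1/2}+\varepsilon).$$

The second result shows that no design and estimator have a better rate.

**Theorem 2.** *Assume (D1), (D2) and (P). For $i=1,2$,*
$$R_i\asymp\frac1{\sqrt n}+\sqrt{\frac\varepsilon m}\,\log m+\varepsilon\log^{1/\beta}\Big(e+\frac1{m\varepsilon^2}\Big),\qquad R_i^{\rm scale}\asymp\frac1{\sqrt m}+\varepsilon.$$

**Corollary 1.** *Assume (D1) and (D2), let $n\to\infty$ subject to (P), and put $k=\varepsilon n$. For $i=1,2$, we have $R_i=O(n^{-1/2})$ if and only if*
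$$k\log^2(2k)=O(m)\qquad\text{and}\qquad k\log^{1/\beta}\big(e+n^2/(mk^2)\big)=O(\sqrt n).\tag{5}$$
*If (5) holds with $o$ in place of $O$, then (3) can be tuned so that $\sqrt n(\hat\mu-\mu)/\sigma\to N(0,1)$ in distribution, uniformly over $\mu,\sigma$ and contaminations (C1) or (C2). At the normal model, this is the efficiency of the full clean sample.*

Next consider the *block designs* of [1] with normal weights. Such a design forms $B$ disjoint blocks of $J$ observations. It multiplies each block by an independent $S\times J$ matrix with i.i.d. $N(1,\gamma_0^2)$ entries. We allow any $\gamma_0\ge0$ and any $B,J,S$ with $BS\le m$ and $BJ\le n$. Let $R_1^{\rm block}$ be $R_1$ restricted to these designs, with the estimator still arbitrary.

**Theorem 3.** *If $f$ is normal and (P) holds, then*
$$R_1^{\rm block}\asymp n^{-1/2}+\varepsilon+\varepsilon^{1/2}m^{-1/4}.$$
*This rate is attained with $S=1$ and $\gamma_0=0$.*

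Finally, the independence of the matrix from the contamination cannot be dropped.

**Theorem 4.** *Assume (D1), (D2) and $m_0\le m\le n$, and let $k=\varepsilon n$ be a positive integer. Then*
$$R_3\ge c\big(n^{-1/2}+k/\sqrt{nm}\big).$$
*If $k\le\varepsilon_0m$, the median of block means attains this rate. If $m\le2k$, then $R_3=\infty$.*

### 3.4. Representation Formula

We divide the proof of Theorem 1 into four lemmas. By equivariance, take $\mu=0$ and $\sigma=1$. Write
$$o_j=X_j-\xi_j,\qquad O=\{j:o_j\ne0\},\qquad v=\min(1,m\varepsilon^2),\qquad\rho_y(x)=x-h_y(x).$$

**Lemma 1.** *For suitable $K_2\ge1$ and $\kappa_0>0$, the following hold together with probability at least $1-\alpha/2$:*
$$|O|\le C\varepsilon n,\qquad|\bar\xi|\le Cn^{-1/2},\qquad\frac1n\sum_je^{c|\xi_j|}\le C,\tag{6}$$
$$\frac1n\sum_j\xi_j^2\,1\{|\xi_j|>t_0\}\le Cv,\qquad\sup_{y\ge t_0}\Big|\frac1n\sum_j\rho_y(\xi_j)\Big|\le C\varepsilon,\tag{7}$$
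$$|\tilde\sigma-1|\le C(m^{-1/2}+\varepsilon),\qquad|\tilde\mu|\le C\sqrt\varepsilon,\tag{8}$$
*and also $|\tilde\mu|\le C(m^{-1/2}+\varepsilon)$ if $m>1/\varepsilon$.*

**Proof.** The bounds (6) follow from Markov's inequality and (D2). For $K_2$ large, (D2) gives
$$\mathbf E\,\xi_1^2\,1\{|\xi_1|>t_0\}\le Cv,\qquad\int_{t_0}^\infty\mathbf P(|\xi_1|>x)^{1/2}dx\le C\sqrt v,$$
because both left sides are at most $Ce^{-ct_0^\beta}$. The supremum in (7) is at most
$$\int_{t_0}^\infty\Big|\frac1n\sum_j\big(1\{\xi_j>x\}-1\{\xi_j<-x\}\big)\Big|\,dx.$$
By symmetry, the summands have mean zero. The expectation of this integral is therefore at most $C\sqrt{v/n}\le C\varepsilon$, using $m\le n$. Markov's inequality gives (7).

Apply the DKW inequality to the clean sample, and then conditionally to the pilot draws. Together with (6), it shows that the empirical distribution function of the pilot draws is within $C(m^{-1/2}+\varepsilon)$ of that of $f$, with probability as close to one as required. Since $f$ is bounded below on compact sets, the median and quartiles have errors of the same order. This proves the claims about $\tilde\sigma$, and about $\tilde\mu$ when $m>1/\varepsilon$.

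Suppose $m\le1/\varepsilon$. Given (6), the pilot sum meets $O$ with probability at most $C\kappa_0$, which we make small. If it misses $O$, then $\tilde\mu$ equals the corresponding average of the $\xi_j$. That average has conditional mean $\bar\xi$ and conditional variance at most $C\varepsilon$. Chebyshev's inequality and $n^{-1/2}\le\sqrt\varepsilon$ complete the proof. □

From now on, condition on data and pilot draws that satisfy Lemma 1. Denote conditional operations by $\mathbf P'$, $\mathbf E'$ and $\mathbf{Var}'$. By (P), we may assume $|\tilde\mu|\le1$ and $1/2\le\tilde\sigma\le3/2$. In particular, $t-1\ge t_0$. For a centered sum $W$, let $W^*$ be the same expression with the same draws and with $\xi$ in place of $X$.

**Lemma 2.** *For $K_1$ large and $0\le\ell\le d$, a centered sum $W$ of length $J=J_\ell$ satisfies*
$$\mathbf E'(W^*)^2\le CJ,\qquad\mathbf E'(W^*)^4\le CJ^2,\qquad\mathbf P'(|W^*|>T_\ell/4)\le(\varepsilon J)^2.$$

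**Proof.** The summands of $W^*$ are i.i.d. and have a bounded exponential moment by (6). Also,
$$|\mathbf E'W^*|=J|\bar\xi-\tilde\mu|\le CJ\sqrt\varepsilon\le C\sqrt J.$$
This gives the moment bounds. Since $J\ge L$, Bernstein's inequality bounds the probability by $4^{-L}$ when $K_1$ is large. Now use (4). □

The next lemma rests on the fact that an outlier of a given size is close to the threshold at no more than four levels.

**Lemma 3.** $\mathbf{Var}'(\hat\mu)\le C\,r(m,\varepsilon)^2$.

**Proof.** The $V_\ell$ are conditionally independent. First,
$$\mathbf{Var}'(V_0)\le T_0^2/(J_0^2M)\le CL\varepsilon/M.$$

Fix $1\le\ell\le d$, write $J=J_\ell$ and $T=T_\ell$, and note that $T_{\ell-1}=\sqrt2\,T$. Put
$$\varepsilon_\ell=n^{-1}\#\{j:T/2<|o_j|\le2T\}.$$
Call a pair $(W_1,W_2)$ *bad* if one of the following occurs:

- $\max(|W_1^*|,|W_2^*|)>T/4$;
- at least two of its $2J$ draws lie in $O$;
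- one of its draws has $T/2<|o_j|\le2T$.

A pair is bad with probability at most $C(\varepsilon J)^2+2J\varepsilon_\ell$, and always $|D_\ell|\le4T$.

Suppose that the pair is not bad. If it has no outlier, or one with $|o_j|\le T/2$, then $|W_1|$, $|W_2|$ and $|W_1+W_2|$ are at most $T$. Hence $D_\ell=0$. Otherwise it has exactly one outlier, say in $W_1$, with $|o_j|>2T$. Then $|W_1|>T$ and $|W_1+W_2|>3T/2>\sqrt2\,T$, so $D_\ell=W_2^*$. Since $W_2^*$ is independent of the draws of $W_1$, this case and its mirror image contribute at most $C\varepsilon J\cdot J$ to $\mathbf E'D_\ell^2$. Using $T^2\le CJL$, we obtain
$$\mathbf{Var}'(V_\ell)\le\frac{\mathbf E'D_\ell^2}{4J^2M}\le\frac CM\big(L\varepsilon_\ell+L\varepsilon^2J_\ell+\varepsilon\big).$$
Each index is counted in at most four of the $\varepsilon_\ell$, so $\sum_\ell\varepsilon_\ell\le C\varepsilon$. Moreover, $\sum_\ell\varepsilon J_\ell\le4$ and $d\le L$. Therefore
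$$\sum_{\ell=0}^d\mathbf{Var}'(V_\ell)\le CL\varepsilon/M\le CL^2\varepsilon/m.$$

It remains to treat $V_{d+1}$ when $m>1/\varepsilon$. Put $J=J_d\le2L$ and $W=\sum_iU_i$. Then
$$D_{d+1}=\sum_i\big[h_t(U_i)-h_t(U_i^*)\big]-\sum_i\rho_t(U_i^*)+\big[W^*-\psi_d(W^*)\big]+\big[\psi_d(W^*)-\psi_d(W)\big].$$
The first term is an i.i.d. sum with variance at most $CJ\varepsilon t_0^2$. The second has variance at most $CJv$ by (7), because $|\rho_t(x-\tilde\mu)|\le|x|1\{|x|>t_0\}$. By Lemma 2 and the Cauchy–Schwarz inequality, the third has second moment at most $CJ\cdot\varepsilon J$. The fourth has second moment at most $CT_d^2\,\varepsilon J\le CJ\varepsilon L^2$. Hence
$$\mathbf{Var}'(V_{d+1})\le\frac{C(\varepsilon t_0^2+v+\varepsilon L^2)}{M'J}\le C\Big(\varepsilon^2t_0^2+\frac{\varepsilon L^2}m\Big).$$
Since $L\le C\log m$, the lemma follows. □

**Lemma 4.** $|\mathbf E'\hat\mu-\bar\xi|\le C\,r(m,\varepsilon)$.

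**Proof.** Let $\theta_\ell=\mathbf E'\psi_\ell(W)/J_\ell$, where $W$ is a centered $J_\ell$-sum. Then $\mathbf E'V_0=\theta_0$ and $\mathbf E'V_\ell=\theta_\ell-\theta_{\ell-1}$ for $1\le\ell\le d$. The expectations thus telescope.

Suppose $m\le1/\varepsilon$, and let $W$ have length $J=J_d$. By Lemma 2,
$$|\mathbf E'\hat\mu-\bar\xi|=\frac{|\mathbf E'[\psi_d(W)-W^*]|}J\le\frac{2T_d\,\mathbf P'(W\ne W^*)+\mathbf E'|W^*|1\{|W^*|>T_d\}}J\le C\varepsilon T_d.$$
By (4) and $\varepsilon\le\sqrt{\varepsilon/m}$, we have $\varepsilon T_d\le C(\sqrt{\varepsilon L/m}+\varepsilon L)\le CL\sqrt{\varepsilon/m}$.

Suppose $m>1/\varepsilon$. Then $\mathbf E'\hat\mu=\tilde\mu+n^{-1}\sum_jh_t(X_j-\tilde\mu)$. Replacing $X$ by $\xi$ changes this by at most $C\varepsilon t_0$ and yields
$$\bar\xi-\frac1n\sum_j\rho_t(\xi_j-\tilde\mu).$$
Now $|\rho_t(x-\tilde\mu)-\rho_t(x)|\le|\tilde\mu|\,1\{|x|>t_0\}$. By Lemma 1, the last average is at most $C\varepsilon+C(m^{-1/2}+\varepsilon)v$ in absolute value. This is at most $C\varepsilon$, because $v\le\min(1,\varepsilon\sqrt m)$. □

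**Proof of Theorem 1.** Combine Lemmas 1, 3 and 4 with the conditional Chebyshev inequality. □

### 3.5. Lower Bounds for Arbitrary Sensing Matrices

We use the two-point method. Consider two admissible distributions with $\sigma=1$ whose locations differ by $\delta$. If the two laws of $(A,AX)$ are within total variation $2/5$, then for each $x<\delta/2$ the two probabilities of an error above $x$ sum to at least $3/5>2\alpha$. The error of the design is then at least $\delta/2$.

Call $\delta$ *hidden* from a design if such a pair exists under (C1) with total variation at most $1/4$. The constructions below do not need $\varepsilon\ge1/n$. Note that an i.i.d. sample is of type (C1) whenever its marginal law dominates $(1-\varepsilon)f(\cdot-\mu)$.

For a fixed matrix $A$, let $\Pi$ be the orthogonal projection onto its row space, and let $\tau_j=\Pi_{jj}$ be the leverage of column $j$. Then
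$$A\Pi=A,\qquad\sum_i\Pi_{ij}^2=\tau_j,\qquad\sum_j\tau_j=\operatorname{rank}A.$$
Put $\Phi(x)=e^x-1-x$, with the convention $0/0=0$. The first lemma compares two frequencies of outliers of size $a$, with the location adjusted so that the mean is unchanged.

**Lemma 5.** *Let $A$ be fixed and let $\gamma$ be a standard normal vector. Let $N$ and $\tilde N$ be independent of $\gamma$, with i.i.d. $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda+\eta)$ coordinates, respectively. If $a,\lambda,\eta>0$ and $\lambda a^2\le1$, then*
$$\mathrm{TV}^2\big(A(\gamma+aN),\,A(\gamma+a\tilde N-a\eta\mathbf 1)\big)\le\eta^2\sum_j\min\Big\{\frac1\lambda,\frac{\Phi(a^2\tau_j)}{\tau_j}\Big\}.$$

**Proof.** Let $\mathcal H$ be the set of $j$ for which the minimum equals $1/\lambda$. First replace $(\gamma_j,N_j)$ by $(\gamma_j-a\eta,\tilde N_j)$ for $j\in\mathcal H$. By (2), the squared total variation cost is at most
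$$|\mathcal H|\Big(\frac{a^2\eta^2}4+\frac{\eta^2}{4\lambda}\Big)\le\frac{|\mathcal H|\eta^2}{2\lambda}.\tag{9}$$

Let $\Xi_x$ vanish on $\mathcal H$ and have independent coordinates $a(\mathrm{Poi}(x)-x)$ elsewhere. Changing the remaining coordinates amounts to adding an independent copy of $\Xi_\eta$. This costs at most $\Delta(\eta)$, where
$$\Delta(x)=\mathrm{TV}\big(\Pi\gamma,\Pi(\gamma+\Xi_x)\big).$$
The laws of the $\Xi_x$ form a convolution semigroup, so $\Delta$ is subadditive. Hence $\Delta(\eta)\le\eta\limsup_{x\downarrow0}\Delta(x)/x$.

Put $y=\Pi\gamma$. Separate the cases of zero, one and several Poisson jumps. As $x\downarrow0$, the likelihood ratio of $\Pi(\gamma+\Xi_x)$ with respect to $y$ is, in $L_1$,
$$1+x\sum_{j\notin\mathcal H}G_j+o(x),\qquad G_j=e^{ay_j-a^2\tau_j/2}-1-ay_j.$$
Since $y$ has covariance $\Pi$, we have $\mathbf EG_iG_j=\Phi(a^2\Pi_{ij})$. For integers $q\ge2$, the bound $|\Pi_{ij}|\le\sqrt{\tau_i\tau_j}$ gives
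$$\sum_{i,j\notin\mathcal H}|\Pi_{ij}|^q\le\sum_{i,j\notin\mathcal H}\Pi_{ij}^2\,\frac{\tau_i^{q-2}+\tau_j^{q-2}}2\le\sum_{j\notin\mathcal H}\tau_j^{q-1}.$$
Expanding $\Phi$ in its power series and using the Cauchy–Schwarz inequality, we get
$$\Delta(\eta)^2\le\frac{\eta^2}4\,\mathbf E\Big(\sum_{j\notin\mathcal H}G_j\Big)^2\le\frac{\eta^2}4\sum_{j\notin\mathcal H}\frac{\Phi(a^2\tau_j)}{\tau_j}.$$
Combine this with (9) by the triangle inequality. □

The next lemma bounds the information in one column, integrated over outlier sizes, by a multiple of its leverage.

**Lemma 6.** *Let $w(u,z)=\min\{1,\Phi(uz)/z\}$. For every $z\ge0$,*
$$\int_0^1w(u,z)\,\frac{\log(1/u)}{u^2}\,du\le11z.$$

**Proof.** We have $w(u,z)\le u^2ze^{uz}/2$. For $z\le3$, the integral is therefore at most $e^3z/2$.

For $z>3$, put $u_0=(\log z)/(2z)$, so that $1+\log(1/u_0)\le3\log z$. The integral over $(0,u_0)$ is at most
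$$\tfrac12z^{3/2}u_0\big(1+\log(1/u_0)\big)\le\tfrac34\sqrt z\log^2z\le2z.$$
Using $w\le1$, the integral over $(u_0,1)$ is at most $\log(1/u_0)/u_0\le6z$. □

To pass from normal noise to general $f$, we split off a mixture component. Suppose that $f\ge2pf_1$, where $p>0$ and $f_1$ is a density with finite Fisher information. Write $f=pf_1+(1-p)f_0$. Let $Z_j$ be i.i.d. Bernoulli$(p)$ labels such that, given $Z$, the $\xi_j$ are independent with densities $f_{Z_j}$. Since $p\le1/2$ and $f-pf_1\ge\max(f/2,pf_1)$, both $I(f_0)$ and $I(f_1)$ are at most
$$I_*=8I(f)+2I(f_1).$$

**Lemma 7.** *Let $A$ be fixed with $m$ rows, let $\delta\in\mathbb R$, and put $b=\delta\,\Pi(Z/p-\mathbf 1)$. Then $\mathbf E\|b\|_2^2\le\delta^2m/p$, and*
$$\mathbf E\,\mathrm{TV}\big(A(\xi+\delta\mathbf 1),\,A(\xi+\delta Z/p)\,\big|\,Z\big)\le\tfrac12|\delta|\sqrt{I_*m/p}.$$

**Proof.** The coordinates of $Z/p-\mathbf 1$ are independent and centered, with variance at most $1/p$. Since $\operatorname{tr}\Pi\le m$, the first claim follows. Next, $A(\xi+\delta Z/p)=A(\xi+b+\delta\mathbf 1)$. By (2), the conditional Hellinger distance between $\xi$ and $\xi+b$ is at most $\frac12I_*^{1/2}\|b\|_2$. Take expectations. □

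By (D2) and $|x|^\beta\le1+x^2$, we may take $f_1$ to be a $N(0,s^2)$ density, with $p$ and $s$ depending only on $f$. We call this the *normal splitting*.

**Proposition 1.** *If $2\le m\le\varepsilon^{-2}$, then $c\sqrt{\varepsilon/m}\,\log m$ is hidden from every design with $m$ rows.*

**Proof.** Use the normal splitting. Let $\kappa\in(0,1/2]$ be small, and put
$$\lambda=\varepsilon/2,\qquad\delta=\kappa\sqrt{\lambda/m}\,\log m.$$
For $u\in[m^{-1/2},1]$, let $a=\sqrt{u/\lambda}$ and $\eta=\delta/a$. Then $\lambda a^2\le1$ and $\eta\le\kappa\lambda m^{-1/4}\log m\le\lambda$. With $N$ and $\tilde N$ as in Lemma 5, independent of $(A,\xi,Z)$, define
$$X_j^{(0)}=\xi_j+saZ_jN_j,\qquad X_j^{(1)}=\xi_j+sZ_j(a\tilde N_j-\delta),\qquad X_j^{(2)}=\xi_j-ps\delta+saZ_j\tilde N_j.$$
Each Poisson variable is zero with probability at least $1-\varepsilon$. So $X^{(0)}$ and $X^{(2)}$ are of type (C1), with locations $0$ and $-ps\delta$.

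Condition on $(A,Z)$ and apply Lemma 5 to the submatrix of columns with $Z_j=1$. Its leverages $\tau_j$ sum to at most $m$ and do not depend on $u$. The other columns add the same independent term to both vectors. Hence
$$\mathrm{TV}^2\big(AX^{(0)},AX^{(1)}\,\big|\,A,Z\big)\le\frac{\delta^2}u\sum_jw(u,\tau_j/\lambda).$$
Integrate against the probability density $8\log(1/u)/(u\log^2m)$ on $[m^{-1/2},1]$. By Lemma 6, the result is at most
$$\frac{88\,\delta^2m}{\lambda\log^2m}=88\kappa^2.$$
By Fubini's theorem, there is a nonrandom $u$ for which the laws of $(A,AX^{(0)})$ and $(A,AX^{(1)})$ are within total variation $\sqrt{88}\,\kappa$.

Given $Z$, the vector $(saZ_j\tilde N_j)_j$ is independent of $\xi$. Lemma 7, with shift $-ps\delta$, therefore bounds the distance between $(A,AX^{(1)})$ and $(A,AX^{(2)})$ by
$$C\delta\sqrt m\le C\kappa\sqrt\varepsilon\log(1/\varepsilon)\le C\kappa.$$
For small $\kappa$, the shift $ps\delta$ is hidden. □

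**Proposition 2.** *A shift of at least $c\,\varepsilon\log^{1/\beta}(e+1/(m\varepsilon^2))$ is hidden from every design with $m$ rows.*

**Proof.** We adapt the usual overlap construction [4]. Let $g$ be a density with $\nu=\mathrm{TV}(f,g)\le\varepsilon$, and put
$$q_0=\frac{g+(f-g)_+}{1+\nu},\qquad q_1=\frac{f(\cdot-\delta)+(f-g)_+}{1+\nu}.\tag{10}$$
These densities are of type (C1), with locations $0$ and $\delta$.

If $m\varepsilon^2>e^{-2C_1}$, take $\delta=c\varepsilon$ and $g=f(\cdot-\delta)$. Then $\nu\le\varepsilon$ by (2), and $q_0=q_1$. This suffices, since the logarithm is bounded in this case.

Otherwise, define $\omega\ge1$ by $C_1\omega^\beta=\frac12\log(1/(m\varepsilon^2))$, and let
$$f_1(x)=\omega^{-1}\cos^2\Big(\frac{\pi x}{2\omega}\Big)1\{|x|\le\omega\},\qquad p=\frac{c_1}2\sqrt{m\varepsilon^2}.$$
Then $f\ge2pf_1$ by (D2), and $I(f_1)=\pi^2/\omega^2\le\pi^2$. Take
$$\delta=\kappa\varepsilon\omega,\qquad g=pf_1(\cdot-\delta/p)+(1-p)f_0.$$
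By (2), $\nu\le\pi\delta/(2\omega)\le\varepsilon$ for small $\kappa$.

Condition on $A$, and on the positions and values of the observations that come from the common component $(f-g)_+$ in (10). Since $g$ is the density of $\xi_j+\delta Z_j/p$, Lemma 7 applies to the remaining columns. It bounds the total variation by
$$C\delta\sqrt{m/p}\le C\kappa\,\omega\,(m\varepsilon^2)^{1/4}\le C\kappa.$$
For small $\kappa$, the shift $\delta$ is hidden, and it has the stated order. □

**Proof of Theorem 2.** The upper bounds follow from Theorem 1 at level $\alpha/2$ and Chebyshev's inequality for $\bar X^*$.

For location, (2) shows that $cn^{-1/2}$ is hidden even with clean data. Propositions 1 and 2 give the other two terms. If $m>\varepsilon^{-2}$, Proposition 1 is not needed, because then $\sqrt{\varepsilon/m}\log m\le C\varepsilon$. This proves the lower bound for $R_1$.

For $R_2$, use the same constructions at level $\varepsilon/20$. The adversary imitates (C1), but does nothing if more than $\varepsilon n$ replacements are called for. By Markov's inequality, this changes each law by at most $1/20$. The total variation is then at most $1/4+1/10<2/5$, and $r(m,\varepsilon/20)\ge r(m,\varepsilon)/20$.

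For scale, fix $A$ and note that $A(e^x\xi)=Ae^{x\Pi}\xi$. The square-root densities of $e^{x\Pi}\xi$ form an orbit of a one-parameter unitary group in $L_2$. The speed of this orbit is constant and equals $\frac12(\mathbf E\Lambda^2)^{1/2}$, where
$$\Lambda=\sum_j\tau_j\big(1+\xi_j\phi(\xi_j)\big)+\sum_{i\ne j}\Pi_{ij}\,\xi_i\,\phi(\xi_j),\qquad\phi=f'/f.$$
By (D1), the variables $\xi_j$, $\phi(\xi_j)$ and $1+\xi_j\phi(\xi_j)$ are centered and square integrable. Independence gives $\mathbf E\Lambda^2\le C\sum_{i,j}\Pi_{ij}^2\le Cm$. Hence
$$H\big(A\xi,A(e^x\xi)\big)\le C|x|\sqrt m,$$
and the two-point method gives the term $m^{-1/2}$.

The same inequality with $m=n=1$ shows that the density $g$ of $e^{c\varepsilon}\xi_1$ satisfies $\mathrm{TV}(f,g)\le\varepsilon$. The normalized maximum of $f$ and $g$ is then of type (C1) for both scales. This gives the term $\varepsilon$. The passage to (C2) is as before. □

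**Proof of Corollary 1.** By Theorem 2, the root-$n$ rate is equivalent to $k\log^2m=O(m)$ together with the second condition in (5). If $k\log^2m=O(m)$, then $k=O(m)$, and the first condition in (5) follows. The converse, in both its $O$ and $o$ forms, follows from
$$\frac km\log^2m\le\frac{2k}m\log^2(2k)+\frac{2k}m\log^2\frac m{2k}.$$
Under the $o$ conditions, $\sqrt n\,r(m,\varepsilon)\to0$, $m\to\infty$ and $\varepsilon\to0$. Apply Theorem 1 with $\alpha=\alpha_n\to0$ sufficiently slowly. Then $\sqrt n(\hat\mu-\bar X^*)/\sigma\to0$ in probability, uniformly. The central limit theorem for $\bar X^*$ finishes the proof. □

### 3.6. Block Projections and Known Sensing Matrices

Both remaining upper bounds follow from the standard analysis of the median of means (compare [5,6]), which we include for completeness.

**Lemma 8.** *Assume (D1), (D2) and $m\ge m_0$, and form $m$ disjoint blocks of length $J$. There is an event of probability at least $1-\alpha/2$, depending only on the clean data, on which the following holds. If at most $q\le cm$ blocks are altered, then the median of the block means is within $C\sigma J^{-1/2}(m^{-1/2}+q/m)$ of $\mu$.*

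**Proof.** The density of $J^{-1/2}(\xi_1+\dots+\xi_J)$ is symmetric, continuous and positive. By the local limit theorem for bounded densities with finite variance, it converges uniformly to the normal density. It is therefore bounded below on $[-1,1]$, uniformly in $J$. By the DKW inequality, the empirical distribution function of the standardized block means has error at most $Cm^{-1/2}+q/m$. The claim follows. □

**Proof of Theorem 3.** For the upper bound, take $S=1$, $\gamma_0=0$, $B=m$ and
$$J=\max\big\{1,\lfloor\min(n/m,\,1/(\varepsilon\sqrt m))\rfloor\big\}.$$
With probability at least $1-\alpha/2$, at most $2\varepsilon Jm/\alpha$ blocks are altered. Since $\varepsilon J\le\varepsilon+m^{-1/2}$ is small, Lemma 8 gives an error of at most $C\{(mJ)^{-1/2}+\varepsilon\sqrt J\}$. This has the required order.

For the lower bound, Theorem 2 supplies $n^{-1/2}+\varepsilon$. So we may assume $\varepsilon\sqrt m\le1$. If $J<3S/(\varepsilon\sqrt m)$, the design uses at most $3\sqrt m/\varepsilon$ observations. By (2), $c\,\varepsilon^{1/2}m^{-1/4}$ is then hidden.

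Suppose instead that $J\ge3S/(\varepsilon\sqrt m)$, so that $J\ge S+2$. Each block matrix has the form $\mathbf 1\mathbf 1'+\gamma_0\Gamma$, where $\Gamma$ has i.i.d. standard normal entries. Give the statistician $\Gamma$, the block sum, and the product of $\Gamma$ with the block. This can only add information. Each leverage of the enlarged design is distributed as
$$\tau=J^{-1}+(1-J^{-1})\,\zeta,\qquad\zeta\sim\mathrm{Beta}\Big(\frac S2,\frac{J-1-S}2\Big).$$
For integers $q\ge1$,
$$\mathbf E\zeta^q=\prod_{i=0}^{q-1}\frac{S+2i}{J-1+2i}\le q!\Big(\frac{2S}{J-1}\Big)^q.$$
Minkowski's inequality then gives $\mathbf E\tau^q\le q!\,(3S/J)^q$.

Apply Lemma 5 with $\lambda=\eta=\varepsilon/2$ and $a^2=1/(4\varepsilon\sqrt m)$. Both of its samples are of type (C1). Since $3a^2S/J\le1/2$,
$$\mathbf E\frac{\Phi(a^2\tau)}\tau\le a^2\sum_{q\ge2}\frac{(3a^2S/J)^{q-1}}q\le\frac{3a^4S}J.$$
Summing over the $BJ$ columns gives $\mathbf E\,\mathrm{TV}^2\le3\eta^2a^4m=3/64<1/16$. Thus $a\eta=\varepsilon^{1/2}m^{-1/4}/4$ is hidden. □

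The last proof uses Theorem 3.1 of Batson, Spielman and Srivastava [17], with sparsity parameter $4$. After rescaling, it states the following. If vectors $v_j\in\mathbb R^q$ satisfy $\sum_jv_jv_j'=\mathrm{Id}$, then there are numbers $a_j\ge0$, at most $4q$ of them nonzero, such that
$$\tfrac19\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id},\qquad\Sigma=\sum_ja_j^2v_jv_j'.\tag{11}$$

**Proof of Theorem 4.** The upper bound is Lemma 8 with $J=\lfloor n/m\rfloor$ and $q=k$. The lower bound $cn^{-1/2}$ follows from (2).

For the other term, use the normal splitting and let $\delta=\kappa k/\sqrt{nm}$. We construct adversaries at $\mu=\delta$ and at $\mu=0$. Each first draws the labels $Z$ from their conditional law given $\xi$. Each then makes the law of $AX$ given $(A,Z)$ equal to that of $A(\xi+\delta Z/p)$.

At $\mu=\delta$, let $b$ be as in Lemma 7. Independently for each $j$, the adversary maximally couples $\xi_j$ with a variable distributed as $\xi_j+b_j$, and substitutes that variable. This produces the required law. By (2), the expected number of changes is at most
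$$C\,\mathbf E\|b\|_1\le C\sqrt n\,\mathbf E\|b\|_2\le C\delta\sqrt{nm}.$$

At $\mu=0$, let $\mathcal G=\{j:Z_j=1\}$. If the submatrix $A_{\mathcal G}$ vanishes, nothing needs to be changed. Otherwise, let $V$ have orthonormal rows spanning the row space of $A_{\mathcal G}$, and apply (11) to its columns $v_j$. Given $(A,Z)$, the vector $V\xi_{\mathcal G}/s$ is standard normal. Sampling conditionally on this vector, the adversary can write
$$V\xi_{\mathcal G}/s=\sum_ja_j\gamma_jv_j+\zeta,$$
where the $\gamma_j$ are i.i.d. $N(0,1)$ and $\zeta\sim N(0,\mathrm{Id}-\Sigma)$ is independent of them.

Put $z_j=a_jv_j'\Sigma^{-1}V\mathbf 1$. Then
$$\sum_ja_jz_jv_j=V\mathbf 1,\qquad\|z\|_2^2=(V\mathbf 1)'\Sigma^{-1}V\mathbf 1\le9n.$$
At most $4m$ of the $z_j$ are nonzero, so $\|z\|_1\le6\sqrt{nm}$. Independently for each $j$, the adversary maximally couples $\gamma_j$ with $\tilde\gamma_j\sim N(\delta z_j/(ps),1)$, and adds $sa_j(\tilde\gamma_j-\gamma_j)$ to $\xi_j$. Then $VX_{\mathcal G}$ has the law of $V(\xi_{\mathcal G}+\delta\mathbf 1/p)$ and is conditionally independent of the other observations. This again produces the required law, with at most $C\delta\sqrt{nm}$ changes in expectation.

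For small $\kappa$, both expectations are at most $k/10$. Let each adversary do nothing when more than $k$ changes are called for. By Markov's inequality, the resulting laws of $(A,AX)$ are within total variation $1/5$. Hence $R_3\ge\delta/2$.

Finally, let $m\le2k$. The vector $A\mathbf 1$ is a combination of at most $2k$ columns. So $A\mathbf 1=Ao+A\tilde o$, where $o$ and $\tilde o$ each have at most $k$ nonzero entries. For every $\delta$, the samples $\xi+\delta o$ and $\xi+\delta\mathbf 1-\delta\tilde o$ have the same projection. Thus $R_3=\infty$. □

## 4. Examples

**Standard families.** Assumptions (D1) and (D2) hold for the normal family with $\beta=2$, and for the logistic and Laplace families with $\beta=1$. With $k=n^{2/5}$ outliers independent of the matrix, each of these families needs order $n^{2/5}\log^2n$ measurements for the root-$n$ rate. At the normal model, block designs need order $n^{4/5}$.

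**Shrinking neighborhoods.** Let $\varepsilon=n^{-1/2}$, the largest order at which the uncompressed sample gives the root-$n$ rate. By (5), keeping that rate requires $m\asymp n$. However, $m=n^\theta$ measurements with $1/2<\theta<1$ lose only a factor of order $\log^{1/\beta}n$.

**Breakdown of a block design.** The robustness simulations in [1] use $S=1$, $B=100$ and $J=10^4$. They show stable estimates when 20% of the compressed values are contaminated. Suppose instead that 0.1% of the original values are contaminated under (C1), with $Q=N(0,\varsigma^2)$. Every block then contains an outlier with probability at least $1-100e^{-10}>0.995$.

On this event, condition on $A$, $\xi$ and the outlier positions. The compressed vector is normal, with a nonsingular covariance proportional to $\varsigma^2$ and a mean that does not depend on $\varsigma$. As $\varsigma\to\infty$, every fixed shift is hidden. So no estimator has a finite error bound for this design.

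## 5. Discussion and Extensions

The two terms of (1) have different sources. The first arises because a design has total leverage at most $m$, while the outliers may take any of about $\log m$ orders of magnitude. Lemma 6 shows that one of these magnitudes must be poorly monitored. The second arises because moderate outliers resemble the tails of $f$ after compression, which is why it depends on $\beta$.

The theorems concern linear measurements chosen in advance. They do not restrict nonlinear summaries, and they do not cover rows chosen sequentially. We have also not treated unknown $\varepsilon$, polynomial tails, or the exact rate under (C3) for $2k<m<k/\varepsilon_0$. The constants in the estimator (3) have not been optimized, and we make no claim about its performance for small $m$.

## 6. Concluding Remarks

For the families in (D1)–(D2) and the range (P), Theorem 2 gives the trade-off between linear compression, accuracy and robustness up to constants. When $k\le\sqrt n/\log^{1/\beta}n$ and the outliers are independent of the matrix, the storage needed for root-$n$ estimation of location is of order $k\log^2(2k)$, whatever the sample size. The goal pursued in [1] can thus be reached for location with outliers in the original data, using a sensing matrix that pools the observations at many scales.
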